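# How Far Down the List Should a Platform Experiment? Optimal Product Ranking under Social Learning

Claude

*Autonomous unpublished manuscript*

A platform ranks $K$ products, consumers pay a search cost that increases down the list, and everybody learns the qualities from buyers' reviews. Maglaras, Scarsini, Shin, and Vaccari (2023) introduced this model and showed, in a fluid approximation, that two natural policies can have long-run regret exponential in $K$. We ask in which position a product of uncertain quality should be tested, and what the testing must cost. We work with the stochastic model itself and obtain three results. First, for every product and position we compute a quota of reviews that the product must earn at or above that position, and we give a deterministic ranking rule whose regret matches these quotas. Second, for linear search cost and smoothly spread qualities, the minimax long-run regret over all policies is $(\Gamma+o(1))K^2\log K$, with an explicit constant $\Gamma$. The quotas then prescribe testing a product halfway between its own place and the place for which it is a candidate. Third, Thompson sampling pays at least twice the optimum, and ranking by upper confidence bounds pays $\Omega(K^3)$.

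*Key words*: social learning, online reviews, product ranking, search cost, minimax regret

## 1. Introduction

### 1.1. Motivation

A platform that lists all of its products eventually learns all of their qualities, because even the last product sells now and then. Its revenue loss over an infinite horizon can therefore be finite. The loss can nonetheless be enormous. When search cost is linear in position, a good product buried at the bottom waits an exponentially long time for the reviews that would rescue it. Maglaras et al. (2023) quantified this effect for the greedy policy and for a semi-greedy variant with a bounded bonus.

The remedy is to promote uncertain products, and a list offers many places in which to do so. A high position produces reviews quickly but displaces the best products. A low position displaces weaker products, so each review costs less, but a hidden good product is found later. Moreover, a product is a candidate for every position above it, and these positions differ in value by many orders of magnitude. We determine how this trade-off is resolved.

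### 1.2. High-level Overview of the Model

We use the discrete consumers model of Maglaras et al. (2023), with equal prices as in their main regret analysis. Consumers choose according to a multinomial logit (MNL) model that depends on ratings and positions, and each buyer leaves a binary review. Regret is the total revenue lost relative to a platform that knows the qualities. We keep the randomness of reviews because our question is empty without it: in the fluid model, the fraction of likes reveals every quality at once.

### 1.3. Summary of the Main Results

We first express long-run regret exactly as a weighted total of misallocated consumer attention (Proposition 3.1). We then show that a policy with a polynomial regret guarantee must, up to explicit error terms, let the $k$-th best product earn $n_{jk}$ reviews in the top $j$ positions, for every $j<k$ (Theorem 4.1). The *ladder policy* matches the resulting bound without knowing the qualities, their gaps, or a horizon (Theorem 4.2).

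Together, these bounds give the exact asymptotic minimax regret in large markets (Theorem 4.3). Finally, we show that the two standard bandit methods miss this optimum (Theorem 4.4).

### 1.4. Related Literature

The model and the regret criterion come from Maglaras et al. (2023), who analyzed particular policies in the fluid limit. Baek et al. (2026) found optimal exploration policies for infinite-horizon regret under MNL demand, and showed that upper confidence bound (UCB) policies and Thompson sampling fail in their setting. Their model has no position effects, and one review reveals a product's quality, except in an extension with a single new product. Here all $K$ products have noisy reviews, and position is the decision.

For ranking bandits, Combes et al. (2015) and Lagrée et al. (2016) extended the bound of Lai and Robbins (1985) and identified the best slot in which to test an item that does not belong in the list. Their bounds concern the coefficient of $\log T$ at horizon $T$, which is zero when all items are displayed. Chen et al. (2026) obtained the optimal $\sqrt T$-type rate for MNL bandits with position effects. Neither kind of result determines the finite regret studied here.

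Degenne et al. (2018) showed that free observations arriving at rate $\epsilon$ give a bandit bounded regret proportional to $\log(1/\epsilon)$, up to constants and doubly logarithmic terms. Our two-product case resembles their problem, and we borrow their idea of applying a change of measure just before the free observations take over. A list has $K$ nested observation rates. Their interaction produces the quotas and the order $K^2\log K$.

Our policy uses Kullback–Leibler confidence bounds and peeling, as in Garivier and Cappé (2011), and its additive score is reminiscent of Honda and Takemura (2015). Our time change is the embedding of Athreya and Karlin (1968). No-purchase events also serve as a clock in Agrawal et al. (2019) and Baek et al. (2026).

**Notation.** We write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$. Let $\underline q>0$ be such that all qualities lie in $[\underline q,1-\underline q]$. The parameter $\varepsilon\in(0,1/4]$ is always small enough in terms of $\underline q$. Constants $c$ depend only on $\underline q$. Constants $A$ may also depend on $\varepsilon$ and on the parameters $p,B_0,\gamma,a,Q,\alpha$ introduced below, but not otherwise on the instance. Both may change from line to line. We write $x=y\pm z$ for $|x-y|\le z$.

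**The organization of the paper.** Section 2 states the model, Section 3 derives the regret identity, and Section 4 contains the main results. All proofs are in Appendix A.

## 2. Modeling Framework

### 2.1. Discrete Consumers Setting

**Products and reviews.** There are $K\ge2$ products with common price $p$ and distinct qualities $q_k\in(0,1)$. Consumers arrive as a Poisson process of rate one. Each buyer of product $k$ independently reports a like with probability $q_k$. Let $B_k$ be the current number of reviews of product $k$, and let $\bar q_k(n)$ be the fraction of likes among its first $n$ reviews. Consumers use the estimate
$$\hat q_k(n)=\frac{L_{k,0}+n\bar q_k(n)}{B_{k,0}+n},$$
where the prior parameters satisfy $0\le L_{k,0}\le B_{k,0}$ and $0<B_{k,0}\le B_0$. Put $\hat v_k(n)=e^{\hat q_k(n)-p}$ and $v_k=e^{q_k-p}$. We omit the argument $n$ when it equals $B_k$.

**Purchase decision.** A ranking $z$ gives product $k$ the position $z_k$. Position $j$ has search cost $g(j)$ and weight $w_j=e^{-g(j)}$. A consumer buys product $k$ with probability $\hat v_kw_{z_k}/V$ and buys nothing with probability $1/V$, where
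$$V=1+\sum_k\hat v_kw_{z_k}.$$

**Assumption 2.1.** *We have $g(1)=0$ and $g(j+1)-g(j)\ge\gamma>0$ for all $j<K$.*

This includes the linear cost $g(j)=\gamma(j-1)$. We denote the largest increment of $g$ by $\bar\gamma$.

### 2.2. The Platform's Ranking Problem

At time zero and after each arrival, a policy $\Pi$ chooses a ranking, using the history and possibly randomization. Let $R_T^\Pi$ be the expected number of sales by time $T$, which is proportional to revenue. Let $R_T^*$ be the same quantity for the oracle that always ranks by true quality. The long-run regret is
$$\mathfrak R_\Pi(q)=\lim_{T\to\infty}\,(R_T^*-R_T^\Pi).$$

For the analysis we label the products so that $q_1>\dots>q_K$. The platform does not know this labeling. Let $\eta$ and $\rho\eta$ be the smallest and largest of the gaps $q_j-q_{j+1}$, and set
$$M=K+g(K),\qquad \ell=\log(M/\eta),\qquad \kappa=\Big(1+\sum_kv_kw_k\Big)^{-1}.$$

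## 3. Preliminaries: Attention Time and a Regret Identity

**Attention time.** Replace calendar time $t$ by the clock $d\tau=dt/V$. On this clock, no-purchases occur at rate one and product $k$ sells at rate $\hat v_kw_{z_k}$, whatever the other products' ratings. Define the *exposure* of product $k$ by $X_k(\tau)=\int_0^\tau w_{z_k}\,d\tau'$.

This gives a construction common to all policies. Draw all review sequences in advance, along with independent unit exponentials $E_{k,b}$ and a unit Poisson process of no-purchases. Product $k$ makes its $n$-th sale when $X_k$ reaches
$$\xi_k(n)=\sum_{b=0}^{n-1}E_{k,b}/\hat v_k(b).$$
By memorylessness, this reproduces the model of Section 2.

**Misallocated attention.** For $j<K$, define
$$\lambda_j=\sum_{k\le j}(w_k-w_{z_k}),\qquad \Lambda_j=\int_0^\infty\lambda_j\,d\tau,\qquad \mathcal L=\sum_{j<K}(v_j-v_{j+1})\Lambda_j.$$
Thus $\lambda_j$ is the rate at which the best $j$ products are deprived of exposure. Each product $k>j$ in the top $j$ positions displaces one of them to a position of weight at most $w_{j+1}$. Hence
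$$\sum_{k>j}(w_{z_k}-w_{j+1})^+\ \le\ \lambda_j\ \le\ \sum_{k>j}w_{z_k}\mathbb 1\{z_k\le j\}.\tag{3.1}$$

**Proposition 3.1.** *For every policy and every vector of distinct qualities, the long-run regret exists in $[0,\infty]$ and equals $\kappa\,\mathsf E\mathcal L$.*

In particular, no policy beats the static oracle in the long run by exploiting random fluctuations of the ratings.

## 4. The Platform's Ranking Problem: Optimal Experimentation

### 4.1. Review Quotas and a Lower Bound

For $j<k$ and $x\ge0$, define
$$n_{jk}(x)=\max_{i\le j}\frac{\big(g(j+1)-g(i)-x\big)^+}{\mathrm{kl}(q_k,q_i)},\qquad C(q,x)=\sum_{j<k}\frac{v_j-v_{j+1}}{v_k}\,n_{jk}(x),\tag{4.1}$$
where the sum is over pairs. We call $n_{jk}=n_{jk}(0)$ the *quotas*, and write $C(q)=C(q,0)$.

To interpret them, suppose product $k$ is relegated to position $j+1$ although it deserves position $i$. The mistake lasts for a time of order $1/w_{j+1}$ and costs about $w_i$ per unit time. Its probability must therefore be at most about $w_{j+1}/w_i$. Reaching this confidence for every $i\le j$ takes $n_{jk}$ reviews.

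A lower bound must exclude policies that guess $q$. Let $\mathcal N_\varepsilon(q)$ consist of $q$ and the vectors obtained by replacing one coordinate $q_k$ by $q_i+\varepsilon\eta$ for some $i<k$.

**Theorem 4.1.** *Fix $a>0$. If the regret of $\Pi$ is at most $(M/\eta)^a$ at every point of $\mathcal N_\varepsilon(q)$, then*
$$\mathfrak R_\Pi(q)/\kappa\ \ge\ (1-c\varepsilon)\,C(q,A\ell)-AK.$$

The proof establishes each quota separately; see (A.4).

### 4.2. Regret Analysis for the Ladder Policy

**The ladder policy.** Let $\beta(n)=\sqrt{\log(Mn)}$. Measure the evidence that $q_k<\theta$ by
$$\phi_k(\theta)=\left(\frac{B_k\,\mathrm{kl}(\bar q_k,\theta)}{(1+\varepsilon)^2}-\beta(B_k)\right)^+$$
if $B_k\ge1$ and $\theta>\bar q_k$, and by $\phi_k(\theta)=0$ otherwise. The policy $\mathsf{LAD}$ computes each ranking in three steps.

1. Compute $U_k=\max\{\theta\le1:\phi_k(\theta)=0\}$, and sort these values as $\theta_1\ge\dots\ge\theta_K$.
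2. Give product $k$ the score $S_k=\min_i\{g(i)+\phi_k(\theta_i)\}$ and the *rung* $J_k=\max\{j:g(j)\le S_k\}$.
3. Display the products in increasing order of $J_k$. Within a rung, put products with fewer reviews first, breaking any remaining ties arbitrarily.

Thus a product is let down to rung $j+1$ only when, for every $i\le j$, the evidence against its deserving position $i$ is at least $g(j+1)-g(i)$.

**Theorem 4.2.** *The ladder policy satisfies $\mathfrak R_{\mathsf{LAD}}(q)\le A(M/\eta)^3$. Moreover,*
$$\mathfrak R_{\mathsf{LAD}}(q)/\kappa\ \le\ (1+c\varepsilon)\,C(q)+\frac{AK}{\eta}\Big(\sqrt\ell+\bar\gamma\rho^3\ell^4e^{-\sqrt{\log M}/2}\Big).\tag{4.2}$$

As a first application, fix $K$ and any $q$, and multiply the search cost by $s\to\infty$. Then $C(q)$ is linear in $s$, while the corrections in both theorems are $o(s)$. So $\kappa C(q)$ is the asymptotically optimal regret among policies whose regret at each quality vector is polynomial in $s$. For $K=2$,
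$$C(q)=(e^{q_1-q_2}-1)\,\frac{g(2)}{\mathrm{kl}(q_2,q_1)}.$$
This has the form of the Lai–Robbins bound, with search cost in place of $\log T$.

### 4.3. Minimax Regret in Large Markets

Now fix the linear cost $g(j)=\gamma(j-1)$ and let $K\to\infty$. Let $Q:[0,1]\to(0,1)$ be continuously differentiable with $Q'<0$, and put $b_K=\log\log K$. Let $\mathcal Q^K$ contain the quality vectors, in every labeling, whose sorted coordinates satisfy
$$|q_k-Q(k/K)|\le b_K/K\ \text{ for all }k,\qquad \eta\ge1/(b_KK).$$

**Theorem 4.3.** *As $K\to\infty$,*
$$\inf_\Pi\sup_{q\in\mathcal Q^K}\mathfrak R_\Pi(q)\ \sim\ \Gamma K^2\log K,$$
*where the infimum is over all policies and*
$$\Gamma=\frac\gamma2\left(1+\frac{e^{Q(0)-p}}{1-e^{-\gamma}}\right)^{-1}\int_0^1\frac{Q(x)(1-Q(x))}{|Q'(x)|}\,dx.$$
*The ladder policy, which does not use $Q$, attains this value within a factor $1+c\varepsilon+o(1)$.*

The proof shows that, for the pairs that account for almost all of the regret, the maximum in (4.1) is attained at $k-i\sim2(k-j)$. This is the *halfway rule*: the reviews that rule product $k$ out of position $i$ should be collected near position $(i+k)/2$.

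For the same pairs,
$$q_j-q_k\sim \frac{u_k}{n_{jk}},\qquad u_k=\frac{\gamma Kq_k(1-q_k)}{2|Q'(k/K)|}.$$
The quotas thus place a product with $n$ reviews among products of quality $q_k+u_k/n$. This is the shape of the semi-greedy bonus of Maglaras et al. (2023), with a coefficient proportional to $K$. We make no claim about the regret of that policy itself.

### 4.4. Regret Analysis for Two Standard Policies

For the $t$-th consumer, $\mathsf{UCB}$ ranks by decreasing $\bar q_k+\sqrt{\alpha\log t/B_k}$, where $\alpha>0$ is fixed and unreviewed products come first. Thompson sampling, $\mathsf{TS}$, ranks by decreasing independent draws $\tilde q_k\sim\mathrm{Beta}(1+B_k\bar q_k,\,1+B_k(1-\bar q_k))$.

**Theorem 4.4.** *In the setting of Section 4.3, let $q^\circ_k=Q(k/K)$. Then*
$$\mathfrak R_{\mathsf{UCB}}(q^\circ)=\Omega(K^3),\qquad \mathfrak R_{\mathsf{TS}}(q^\circ)\ge(2-o(1))\,\Gamma K^2\log K.$$

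The two policies fail for different reasons. Position $k$ is settled only when $\log t$ is about $\gamma k$, so $\mathsf{UCB}$ demands exponentially high confidence merely to order two neighbors. Thompson sampling tests a candidate for position $i$ in position $i$, which is twice as far up as necessary.

**Remark 4.1.** Our results require equal prices and a search cost that grows at least linearly. Unequal prices and logarithmic costs are not covered. For $\mathsf{UCB}$ and $\mathsf{TS}$ we prove only lower bounds.

## Appendix A: Proofs for the Main Theoretical Results

We use the following elementary facts throughout.

- Assumption 2.1 gives $\sum_{l\ge j}w_l\le Aw_j$, and hence $1\le V\le A$ and $\kappa\ge1/A$. Also, $v_j-v_{j+1}$ is within a factor $A$ of $q_j-q_{j+1}$.
- By (3.1), if the top $j$ positions do not hold the best $j$ products, then $\lambda_j\ge(1-e^{-\gamma})w_j$. Otherwise $\lambda_j=0$.
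- By Hoeffding's inequality,
$$\mathsf E\,\#\{n\ge0:|\hat q_k(n)-q_k|>\varepsilon\}\le A.\tag{A.1}$$
- With $x_u=x+u(y-x)$, we have $\mathrm{kl}(x,y)=(y-x)^2\int_0^1\frac{u\,du}{x_u(1-x_u)}\ge2(y-x)^2$. Consequently, for $x<y$ in $[\underline q,1-\underline q]$,
$$|x'-x|,\,|y'-y|\le2\varepsilon(y-x)\ \Longrightarrow\ \mathrm{kl}(x',y')=(1\pm c\varepsilon)\,\mathrm{kl}(x,y).\tag{A.2}$$
- For $i\le j<k$ we have $g(j+1)-g(i)\le\bar\gamma(k-i)$ and $\mathrm{kl}(q_k,q_i)\ge2(k-i)^2\eta^2$. Hence
$$n_{jk}\le\frac{\bar\gamma}{2(k-j)\eta^2}.\tag{A.3}$$

### A.1. Proofs for Section 3

*Proof of Proposition 3.1.* Run $\Pi$ and the oracle on the common construction. Let $\tau_T$ and $\tau_T^*$ be their attention times at calendar time $T$. Both lie in $[T/A,T]$. The expected number of no-purchases under $\Pi$ is $\mathsf E\tau_T$, and likewise for the oracle. Thus $R_T^*-R_T^\Pi=\mathsf E[\tau_T-\tau_T^*]$.

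Let $a_k(x)$ be the value of $\hat v_k$ after exposure $x$. This function does not depend on the policy. Integrating $dt=V\,d\tau$ gives
$$T=\tau_T+\sum_k\int_0^{X_k(\tau_T)}a_k(x)\,dx=\tau_T^*+\sum_k\int_0^{w_k\tau_T^*}a_k(x)\,dx.$$
Let $\bar a_k$ be the average of $a_k$ between the two upper limits, or its value there if they coincide. Put $e_k=w_k\tau_T-X_k(\tau_T)$. Subtraction yields
$$\tau_T-\tau_T^*=\frac{\sum_k\bar a_ke_k}{1+\sum_k\bar a_kw_k}.$$

Let $\Lambda_j^T$ and $\mathcal L_T$ denote $\Lambda_j$ and $\mathcal L$ with the integrals stopped at $\tau_T$, and set $\Lambda_0^T=\Lambda_K^T=0$. Then $e_k=\Lambda_k^T-\Lambda_{k-1}^T$. Hence $\sum_kv_ke_k=\mathcal L_T$ and $\sum_k|e_k|=O(\mathcal L_T)$, where implied constants in this proof depend on the fixed instance.

Fix $\zeta>0$. If $\max_k|\bar a_k-v_k|\le\zeta$, we obtain $\tau_T-\tau_T^*=(\kappa+O(\zeta))\mathcal L_T$. Both upper limits exceed $w_KT/A$, so the Poisson and Hoeffding tail bounds show that this condition fails with probability exponentially small in $T$. Since $|\tau_T-\tau_T^*|$ and $\mathcal L_T$ are always $O(T)$,
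$$R_T^*-R_T^\Pi=(\kappa+O(\zeta))\,\mathsf E\mathcal L_T+o(1).$$
Let $T\to\infty$, using monotone convergence, and then let $\zeta\to0$. □

### A.2. Proofs for Section 4.1

*Proof of Theorem 4.1.* Fix $i\le j<k$. Let $q'$ be $q$ with $q_k$ replaced by $q_i+\varepsilon\eta$, and let $\mathsf P'$ be the corresponding law. Under $q'$, product $k$ is the $i$-th best.

Under $q$, the loss $\mathcal L$ grows at rate at least $\eta w_i/A$ while $z_k\le i$. Under $q'$, the corresponding loss grows at rate at least $\eta w_i/A$ while $z_k>i$. By Proposition 3.1 and the hypothesis, each of these two states has expected duration at most $e^{A\ell}/w_i$ under its respective law.

Put $\tau_j=1/w_{j+1}$, and let $\mathcal A$ be the event that $z_k\le i$ during at least half of $[0,\tau_j]$. Markov's inequality gives
$$\mathsf P(\mathcal A)+\mathsf P'(\mathcal A^c)\le4\exp\big(A\ell+g(i)-g(j+1)\big).$$
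Given the history, arrivals, rankings, and purchases have the same law under $q$ and $q'$. Only the reviews of product $k$ differ. By Wald's identity, the divergence between the two laws of the history up to $\tau_j$ is
$$\mathrm{KL}=\mathsf E[B_k(\tau_j)]\,\mathrm{kl}(q_k,q_k').$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\mathsf P(\mathcal A)+\mathsf P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}}$. Using (A.2) and maximizing over $i$, we get
$$\mathsf EB_k(\tau_j)\ge(1-c\varepsilon)\,n_{jk}(A\ell).$$

Product $k$ sells at rate $\hat v_k$ per unit of exposure. Together with (A.1), this gives
$$v_k\,\mathsf EX_k(\tau_j)=\mathsf E\sum_{b<B_k(\tau_j)}\frac{v_k}{\hat v_k(b)}\ge(1-\varepsilon)\,\mathsf EB_k(\tau_j)-A.$$
Since $w_{j+1}\tau_j=1$,
$$\mathsf E\int_0^\infty(w_{z_k}-w_{j+1})^+d\tau\ \ge\ \mathsf EX_k(\tau_j)-1\ \ge\ (1-c\varepsilon)\frac{n_{jk}(A\ell)}{v_k}-A.\tag{A.4}$$
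Multiply by $v_j-v_{j+1}$, sum over pairs, and apply (3.1) and Proposition 3.1. For each $k$, the additive errors telescope to at most $A$. □

### A.3. Proofs for Section 4.2

Define the independent random variables
$$Y_k=\sup_{n\ge1}\left(\frac{n\,\mathrm{kl}(\bar q_k(n),q_k)}{(1+\varepsilon)^2}-\beta(n)\right)^+,$$
and let $Y^*=\max_kY_k$. At all times $\phi_k(q_k)\le Y_k$. In particular, $Y_k=0$ implies $U_k\ge q_k$.

**Lemma A.1.** *There is $\delta\le Ae^{-\sqrt{\log M}/2}$ such that $\mathsf P(Y_k>y)\le\delta e^{-(1+\varepsilon)y}$ for all $y\ge0$.*

*Proof.* The Chernoff argument, with Doob's inequality for the reverse martingale $\bar q_k(n)$, gives
$$\mathsf P\big(\exists n\ge n_0:\mathrm{kl}(\bar q_k(n),q_k)\ge x\big)\le2e^{-n_0x}.$$
Apply this to each block $(1+\varepsilon)^r\le n<(1+\varepsilon)^{r+1}$, $r\ge0$. The block contributes at most $2\exp\{-(1+\varepsilon)[y+\beta((1+\varepsilon)^r)]\}$. Sum over $r$, using $2\beta((1+\varepsilon)^r)\ge\sqrt{\log M}+\sqrt{r\log(1+\varepsilon)}$. □

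Let $\bar n$ be the least positive integer such that $\beta(n)+Y^*+\bar\gamma\le\varepsilon^2\eta^2n/4$ for all $n\ge\bar n$. It is determined by the review sequences, and
$$\bar n\le A(\bar\gamma+\ell+Y^*)/\eta^2.$$
Call product $k$ *established* when $B_k\ge\bar n$. Since $(1+\varepsilon)^{-2}\mathrm{kl}(x,y)\ge(x-y)^2$, an established product has $|\bar q_k-q_k|\le\varepsilon\eta/2$ and $0\le U_k-\bar q_k\le\varepsilon\eta/2$. It follows that, for integers $r\ge1$,
$$|U_k-q_k|\le\varepsilon\eta,\qquad \phi_k(\theta)\ge r\bar\gamma\quad\text{if }\theta\ge q_k+(r-\varepsilon)\eta.\tag{A.5}$$
The *frontier* $F$ is the first position held by a product that is not established. If there is none, set $F=K+1$ and $w_F=0$.

**Lemma A.2.** *At all times, $J_k\le z_k$ for every $k$. If the ranking is wrong and $m$ is the smallest index with $z_m\ne m$, then $F\le K$ and $g(F)\le g(m)+Y_m$.*

*Proof.* Every product with $U_k\ge\theta_j$ has $J_k\le j$. There are at least $j$ such products, so the product in position $j$ has rung at most $j$. This proves the first claim.

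The second claim is trivial if $m\ge F$, so assume $m<F$. Let $k_1<\dots<k_{F-1}$ be the products in the first $F-1$ positions. They are all established. For $i<r$, (A.5) gives
$$\theta_i\ge q_{k_i}-\varepsilon\eta\ge q_{k_r}+(r-i-\varepsilon)\eta,$$
and hence $g(i)+\phi_{k_r}(\theta_i)\ge g(r)$. The last inequality is obvious for $i\ge r$. Thus $z_{k_r}\ge J_{k_r}\ge r$ for every $r<F$, which forces $z_{k_r}=J_{k_r}=r$.

By the minimality of $m$, we have $k_r=r$ for $r<m$ and $k_m>m$. So $z_m\ge F$, and in particular $F\le K$.

The product in position $F$ has fewer reviews than $k_{F-1}$ but is displayed after it. Its rung is therefore at least $F$, as is the rung of every later product. Consequently the $F-1$ largest values of $U$ belong to $k_1,\dots,k_{F-1}$, in this order by (A.5). Hence $\theta_m=U_{k_m}\le q_{m+1}+\varepsilon\eta<q_m$, and
$$g(F)\le g(J_m)\le S_m\le g(m)+\phi_m(q_m)\le g(m)+Y_m.\qquad\square$$

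Fix $D=\lceil A_1\ell\rceil$, with $A_1$ a large constant, and put $D'=\lceil\rho D/\varepsilon\rceil$. Let $\mathcal G$ be the event that $Y^*\le\gamma D$ and that any $4D$ or fewer consecutive indices include at most $D$ with $Y_k>0$. Call a position $f$ *clean* if $Y_k=0$ whenever $|k-f|\le D$. Both notions depend only on the review sequences.

On $\mathcal G$, Lemma A.2 gives $m\ge F-D$. So every product $k<F-D$ is correctly placed and established.

**Lemma A.3.** *Suppose that $\mathcal G$ holds, $j<k$, and $z_k\le\min\{j,F+D\}$. If $F$ is clean or $k-j\ge D'$, then*
$$B_k\le N_{jk}:=(1+c\varepsilon)\,n_{jk}+\frac{A(Y_k+\sqrt\ell)}{(q_j-q_k)^2}.$$

*Proof.* Since $J_k\le z_k\le j$, there is $i\le z_k$ with
$$\phi_k(\theta_i)<g(j+1)-g(i).\tag{A.6}$$
We claim that $\theta_i\ge q_i-2\varepsilon(q_i-q_k)$. Any product $l$ with $U_l<q_l-\varepsilon\eta$ has $l\ge F-D$ and $Y_l>0$. If $F$ is clean, there is no such product among $1,\dots,i$, and the claim follows. If $k-j\ge D'$, there are at most $D$ such products among $1,\dots,i+D$, because $i+D\le F+2D$. Hence $\theta_i\ge q_{i+D}-\varepsilon\eta$. The claim follows again, since
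$$q_i-q_{i+D}\le D\rho\eta\le\varepsilon D'\eta\le\varepsilon(q_i-q_k).$$

We may assume $n=B_k\ge1$. If $\bar q_k>q_k+\varepsilon(q_j-q_k)$, then $n\varepsilon^2(q_j-q_k)^2\le Y_k+\beta(n)$. Otherwise, monotonicity and (A.2) give $\mathrm{kl}(\bar q_k,\theta_i)\ge(1-c\varepsilon)\mathrm{kl}(q_k,q_i)$, which we insert in (A.6). In both cases,
$$n\le(1+c\varepsilon)\,n_{jk}+\frac{A(Y_k+\beta(n))}{(q_j-q_k)^2}.$$
On $\mathcal G$, this inequality and (A.3) imply $\log n\le A\ell$. Therefore $\beta(n)\le A\sqrt\ell$. □

*Proof of Theorem 4.2.* Write $\mathsf E_{\mathrm{rev}}$ for expectation conditional on all review sequences. Note that $\mathsf E_{\mathrm{rev}}[\xi_k(n+1)-\xi_k(n)]\le e^p$. By (3.1),
$$\mathcal L\le\int_0^\infty\sum_{j<k}(v_j-v_{j+1})\,w_{z_k}\mathbb 1\{z_k\le j\}\,d\tau.\tag{A.7}$$

*Step 1: the polynomial bound.* Only positions $z_k\ge m$ contribute to the integrand. By Lemma A.2, the integrand is at most $Aw_m\le Ae^{Y^*}w_F$. The product at the frontier has fewer than $\bar n$ reviews, so
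$$\int_0^\infty w_F\,d\tau\le\sum_k\xi_k(\bar n).\tag{A.8}$$
Thus $\mathsf E_{\mathrm{rev}}\mathcal L\le AKe^{Y^*}\bar n$. By Lemma A.1, the $L^{1+\varepsilon/2}$ norm of this bound is at most $AK^2(\bar\gamma+\ell)/\eta^2\le A(M/\eta)^3$. This proves the first assertion.

*Step 2: the complement of $\mathcal G$.* If $\delta\le1/32$, independence gives
$$\mathsf P(\mathcal G^c)\le K\delta e^{-\gamma D}+K2^{4D}\delta^D\le AK(e^{-\gamma D}+2^{-D}).$$
If $\delta>1/32$, then $K\le M\le A$, and we may take $A_1$ so large that $D\ge K$. The condition on consecutive indices is then void, and the final bound still holds. For large $A_1$, Hölder's inequality and Step 1 give $\mathsf E[\mathcal L;\mathcal G^c]\le A$.

*Step 3: the main term.* From now on we work on $\mathcal G$. The terms of (A.7) with $z_k>F+D$ have total rate at most $Ae^{-\gamma D}w_F$. By (A.8), they contribute at most $A$ in expectation.

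Next consider the terms with $z_k\le F+D$ for which $F$ is clean or $k-j\ge D'$. By Lemma A.3, their integral is at most
$$\sum_{j<k}(v_j-v_{j+1})\,\xi_k(\lfloor N_{jk}\rfloor+1).$$
For deterministic $n$, (A.1) gives $\mathsf E\xi_k(n)\le(1+2\varepsilon)n/v_k+A$. Apply this to the first summand of $N_{jk}$, bound the remaining increments of $\xi_k$ conditionally on the reviews, and use $\mathsf EY_k\le A$. This yields
$$\mathsf E\,\xi_k(\lfloor N_{jk}\rfloor+1)\le(1+c\varepsilon)\frac{n_{jk}}{v_k}+\frac{A\sqrt\ell}{(q_j-q_k)^2}.$$
For fixed $k$,
$$\sum_{j=1}^{k-1}\frac{q_j-q_{j+1}}{(q_j-q_k)^2}\le\frac1\eta+\int_\eta^\infty \frac{dx}{x^2}=\frac2\eta.$$
These terms therefore contribute at most $(1+c\varepsilon)C(q)+AK\sqrt\ell/\eta$.

*Step 4: the remaining terms.* These have $k-j<D'$, and $F$ is not clean. Their total rate is at most $AD'\rho\eta\,w_m$. Define
$$Z_f=\sum_{k:\,|k-f|\le D}e^{Y_k}\mathbb 1\{Y_k>0\}.$$
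Then $w_m\le Z_Fw_F$. Indeed, if $m\ge F$, this holds because $Z_F\ge1$. If $m<F$, Lemma A.2 gives $Y_m>0$ and $w_m\le e^{Y_m}w_F$, and we know that $m\ge F-D$. Lemma A.1 also gives $\mathsf EZ_f\le AD\delta$.

Let $W_f=\int_0^\infty w_f\mathbb 1\{F=f\}\,d\tau$. While $F=f$, position $f$ holds a product $k\ge f-D$ with $B_k<\bar n$. If $k\ge f+D'$, then Lemma A.3 with $j=f$ and (A.3) also give
$$B_k+1\le \frac{A(\bar\gamma+\ell)}{(k-f)\eta^2}.$$
Summing the corresponding exposures over $k$, we find
$$\mathsf E_{\mathrm{rev}}W_f\le A(D'+\log K)(\bar\gamma+\ell)/\eta^2\le A\bar\gamma\rho\ell^2/\eta^2.$$
The remaining terms thus contribute at most
$$AD'\rho\eta\sum_f\mathsf E[Z_fW_f;\mathcal G]\le A\delta\bar\gamma\rho^3\ell^4K/\eta.$$
Adding Steps 2–4 and applying Proposition 3.1 proves (4.2). □

### A.4. Proofs for Section 4.3

*Proof of Theorem 4.3.* All estimates are uniform over $q\in\mathcal Q^K$ and $0\le x\le A\ell$. Note that $\ell=O(\log K)$, and that $\kappa$ tends to $(1+e^{Q(0)-p}/(1-e^{-\gamma}))^{-1}$.

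*Step 1: evaluating $C(q,x)$.* Put $\Delta_k=|Q'(k/K)|/K$ and $\nu_k=\gamma q_k(1-q_k)/(2\Delta_k^2)$, so that $\nu_k$ is of order $K^2$. For $r<k$ with $\log K\le r\le K/\sqrt{\log K}$,
$$q_{k-r}-q_k\sim r\Delta_k,\qquad \mathrm{kl}(q_k,q_{k-r})\sim\frac{\gamma r^2}{4\nu_k}.\tag{A.9}$$
Call a pair $j<k$ *regular* if $k\ge K/\sqrt{\log K}$ and $d=k-j$ lies in $[\log^4K,\,K/\log K]$.

For a regular pair, write $r=k-i\ge d$ in (4.1). In the range of (A.9), the ratio being maximized is
$$(1+o(1))\,\frac{4\nu_k\,(r-d+1-x/\gamma)^+}{r^2}.$$
Its maximum is $(1+o(1))\nu_k/d$, attained at $r\sim2d$. For larger $r$, the ratio is at most $AK^2/r=o(\nu_k/d)$. Hence
$$n_{jk}(x)\sim\frac{\nu_k}{d}\sim\frac{\nu_k\Delta_k}{q_j-q_k}.\tag{A.10}$$
Moreover, $(v_j-v_{j+1})/v_k\sim q_j-q_{j+1}$, and $q_j-q_{j+1}\le Ab_K/K=o(q_j-q_k)$. A regular pair therefore contributes
$$(1+o(1))\,\nu_k\Delta_k\log\frac{q_j-q_k}{q_{j+1}-q_k}.$$
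For fixed $k$, these terms telescope to $(1+o(1))\nu_k\Delta_k\log K$.

By (A.3), any other pair contributes at most $Ab_K^3K/(k-j)$. The total over such pairs is $O(b_K^3K^2\sqrt{\log K})$. Summing over $k$, we conclude that
$$\kappa\,C(q,x)\sim\Gamma K^2\log K,\tag{A.11}$$
and that the regular pairs alone give the same asymptotics.

*Step 2: the two bounds.* On $\mathcal Q^K$ we have $\rho\le Ab_K^2$ and $K/\eta\le b_KK^2$. The error term in (4.2) is therefore $o(K^2\log K)$, which proves the claim about $\mathsf{LAD}$.

Conversely, let $q^\circ_k=Q(k/K)$. For fixed $\varepsilon$ and large $K$, we have $\mathcal N_\varepsilon(q^\circ)\subset\mathcal Q^K$. Either a policy has regret above $K^3$ somewhere in this set, or Theorem 4.1 applies with $a=3$. In the latter case, (A.11) shows that its regret at $q^\circ$ is at least $(1-c\varepsilon-o(1))\Gamma K^2\log K$. Let $\varepsilon\to0$ in both bounds. □

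### A.5. Proofs for Section 4.4

Throughout, $q=q^\circ$, for which (A.9) also holds when $1\le r<\log K$. As in Section A.1,
$$|X_k(\tau)-w_k\tau|\le\max\{\Lambda_{k-1},\Lambda_k\}.\tag{A.12}$$

*Proof of Theorem 4.4 for $\mathsf{UCB}$.* Choose $\zeta>0$ small in terms of $\gamma$, and then $b>0$ small. Fix $k\in[K/2,K-2]$, and put $x=bK^3$ and $\tau_0=x/w_k$. With probability tending to one, uniformly in $k$, the following hold:

- At least $e^{\gamma K/3}$ consumers arrive by attention time $\tau_0$.
- For $l\in\{k,k+1\}$, whenever $X_l\ge K^{5/2}$, we have $B_l=(1\pm\zeta)v_lX_l$ and $|\bar q_l-q_l|\le1/K$.

Suppose that, in addition, $\Lambda_{k-1}+\Lambda_k+\Lambda_{k+1}\le\zeta x$. By (A.12), throughout $[\tau_0,2\tau_0]$ we have $B_{k+1}\le e^{-\gamma/2}B_k$ and $B_k\le Ax$. The bonus of product $k+1$ then exceeds that of product $k$ by at least $1/(A\sqrt b\,K)$, with $A$ independent of $b$. For small $b$, this exceeds $q_k-q_{k+1}+2/K$.

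Thus $k+1$ precedes $k$ throughout the interval. This gives $\Lambda_k\ge(1-e^{-\gamma})x>\zeta x$, a contradiction. Hence $\mathsf E[\Lambda_{k-1}+\Lambda_k+\Lambda_{k+1}]\ge\zeta bK^3/2$ for large $K$. Summing over $k$ and using $v_j-v_{j+1}\ge1/(AK)$ gives $\mathsf E\mathcal L=\Omega(K^3)$. □

*Proof of Theorem 4.4 for $\mathsf{TS}$.* We may restrict attention to those $K$ for which the regret is at most $K^{5/2}$. Then $\sum_j\mathsf E\Lambda_j\le AK^{7/2}$. Index consumers by $t$, and let $\mathsf P_t$ be probability conditional on the history before the draws for consumer $t$. Given its ranking, each consumer occupies an expected attention time in $[1/A,1]$. Hence
$$H=\sum_t\sum_jw_j\,\mathsf P_t(\lambda_j>0)$$
has mean at most $AK^{7/2}$.

By Markov's inequality and exponential concentration, the event $\mathcal E$ on which the following hold has probability tending to one:

(a) $H\le K^4$ and $\max_j\Lambda_j\le K^4$.

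(b) $n(\bar q_m(n)-q_m)^2\le\log(Kn)$ for all $m$ and $n\ge1$.

(c) $\xi_m(n)=(1\pm\varepsilon)n/v_m$ for all $m$ and $n\ge K$, and every consumer $t\ge K$ arrives at attention time at least $t/A$.

We also need the posterior tails. With $n\ge1$ reviews, $\mathsf P_t(\tilde q_m>\theta)$ is the probability that a $\mathrm{Binomial}(n+1,\theta)$ variable is at most $n\bar q_m$. This is at least $(1-\theta)e^{-n\,\mathrm{kl}(\bar q_m,\theta)}/(n+1)$. If $\theta\ge\bar q_m$, it is at most $e^{-n\,\mathrm{kl}(\bar q_m,\theta)}$. The lower tail is symmetric. Furthermore,
$$\mathrm{kl}(\bar q_m,q_i)=\mathrm{kl}(q_m,q_i)\pm c\big(|\bar q_m-q_m|\,|q_i-q_m|+(\bar q_m-q_m)^2\big).$$
Under (b), for $i\ne m$, the probability that $\tilde q_m$ falls beyond $q_i$, as seen from $q_m$, is therefore
$$\exp\big(-(1\pm\varepsilon)B_m\,\mathrm{kl}(q_m,q_i)\pm A\log K\big).\tag{A.13}$$
Here the $\log n$ terms are absorbed using $\mathrm{kl}(q_m,q_i)\ge1/(AK^2)$. If $\bar q_m$ itself lies beyond $q_i$, then (b) makes the upper bound trivial. The case $B_m=0$ is immediate.

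*Step 1: review counts.* Let $h=\lceil\log^2K\rceil$ and $t_s=\lceil e^{\gamma s}\rceil$. Take integers $y,s$ with $h\le y\le2K/\log K$ and $3y\le s\le K$. We claim that on $\mathcal E$, for large $K$, every consumer $t\ge t_s$ sees
$$B_m\ge(1-4\varepsilon)\,\nu_m/y\qquad\text{for all products }m\le s+y.\tag{A.14}$$
For $m\le s-h$, (A.12), (a), and (c) give the much stronger bound $B_m\ge e^{\gamma h/2}$, already for $t\ge t_s/2$.

Suppose (A.14) fails at $t_s$ for some $m>s-h$. Put $i=s-y-1$, so that $m-i\le2y+1$. For every $t\in[t_s/2,t_s]$, (A.9) and (A.13) give
$$\mathsf P_t(\tilde q_m>q_i)\ge e^{-(1-\varepsilon)\gamma y},\qquad \mathsf P_t(\tilde q_{i+1}<q_i)\ge\tfrac12.$$
When both events occur, $m$ precedes $i+1$, so $\lambda_{i+1}>0$. By independence of the draws,
$$H\ge \tfrac14\,t_sw_{i+1}e^{-(1-\varepsilon)\gamma y}\ge\tfrac14e^{\varepsilon\gamma y}>K^4.$$
This contradicts (a).

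*Step 2: where the reviews are earned.* Fix a regular pair $(j,k)$, and put
$$d=k-j,\qquad d_0=\lceil\varepsilon d\rceil,\qquad s_1=k-\lceil(\tfrac12+3\sqrt\varepsilon)d\rceil.$$
We show that on $\mathcal E$,
$$\sum_{t<t_{s_1}}\ \sum_{l>j-h}w_l\,\mathsf P_t(z_k=l)\le A.\tag{A.15}$$
Consumers $t<t_{j-h}$ contribute at most $A$. Divide the others into blocks $t_s\le t<t_{s+1}$, with $j-h\le s<s_1$. In each block, the positions $l>s+h$ contribute at most $Ae^{-\gamma h}$.

Now let $j-h<l\le s+h$, and put $y=k-s$ and $r=k-l$. Then
$$(\tfrac12+3\sqrt\varepsilon)d\le y\le d+h,\qquad y-h\le r\le d+h.$$
The number of consumers in the block, multiplied by $w_l$, is at most $Ae^{\gamma(r-y)}$. If $z_k=l$, then $k$ precedes one of the products $1,\dots,l$. So either $\tilde q_k>q_{l+d_0}$, or $\tilde q_m\le q_{m+d_0}$ for some $m\le l$.

For the second event, use (A.13) and (A.14), with $h$ in place of $y$. Its probability is at most $K^Ae^{-d^2/(Ah)}\le e^{-2\gamma d}$, so it contributes at most $Ae^{-\gamma d}$.

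By (A.9), (A.13), and (A.14), the first event has probability at most $\exp(-\gamma r^2/(4y)+4\gamma\varepsilon d)$. It therefore contributes at most
$$A\exp\left(-\frac{\gamma(2y-r)^2}{4y}+4\gamma\varepsilon d\right)\le Ae^{-\gamma\varepsilon d},$$
because $2y-r\ge6\sqrt\varepsilon\,d-h$. There are at most $K^2$ pairs $(s,l)$, and $d\ge\log^4K$. This proves (A.15).

*Step 3: conclusion.* The sum in (A.15) dominates the conditional expected exposure that product $k$ receives in positions $l>j-h$ from consumers $t<t_{s_1}$. Stop the sum before it exceeds $A$ and apply Markov's inequality. The realized exposure then exceeds $K$ with probability at most $\mathsf P(\mathcal E^c)+A/K=o(1)$.

On the other hand, apply (A.14) with $s=s_1$ and $y=k-s_1$. Together with (c) and (A.10), it shows that on $\mathcal E$ these consumers give product $k$ a total exposure of at least $(2-c\sqrt\varepsilon)\,n_{jk}/v_k$. Since $n_{jk}\ge K\log K/A$, with probability tending to one all but a vanishing fraction of this exposure comes from positions $z_k\le j-h$. In those positions, $w_{z_k}-w_{j+1}\ge(1-e^{-\gamma h})w_{z_k}$. Hence, uniformly over regular pairs,
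$$\mathsf E\int_0^\infty(w_{z_k}-w_{j+1})^+d\tau\ge(2-c\sqrt\varepsilon-o(1))\,\frac{n_{jk}}{v_k}.$$
Multiply by $v_j-v_{j+1}$ and sum over regular pairs. Apply (3.1), Proposition 3.1, and (A.11), and let $\varepsilon\to0$. □
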